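# An integral test for almost everywhere rates in inversion theorems for unrestricted distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an arbitrary distribution function $F$ can be recovered from the exact values of its characteristic function on $[-T,T]$. Let $L\ge 2$ be nondecreasing with $r_T=L(T)/T\to0$. First, we show that some inversion rule locates almost every quantile of every $F$ to within $r_T$, for all large $T$, if and only if
$$\int_1^\infty \frac{e^{-L(T)}}{\sqrt{L(T)}\,\log L(T)}\,\frac{dT}{T}<\infty .$$
The same test decides whether some rule recovers $F(x)$ with error $O(F(x+r_T)-F(x-r_T))$ at $F$-almost every $x$, for every $F$. The lower bound applies to all rules, linear or not. In particular, the best distribution-free rate for almost all quantiles is $(\log\log T)/T$, with constant one. Second, we show that Lévy's inversion formula satisfies the stated bound for $F(x)$, at $F$-almost every $x$ and for every $F$, if and only if $\int_1^\infty dT/(TL(T))<\infty$.

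**Key words and phrases.** Characteristic functions; integral tests; inversion theorems; law of the iterated logarithm; quantiles; unrestricted distributions.

**MSC 2020:** Primary 60E10; secondary 42A38, 62G20.

## 1 Introduction

A distribution function $F$ is determined by its characteristic function $\psi_F$, but a truncated inversion formula uses $\psi_F$ only on an interval $[-T,T]$. Mynbaev, Martins-Filho and Henderson (2022) bounded the errors of a large class of inversion formulas, and the biases of the related kernel estimators, without any restriction on $F$. With $\omega(x,r)=F(x+r)-F(x-r)$ and bandwidth $1/T$, the bounds in their Lemma 1 and Theorem 7 consist of terms of the form
$$C\,\omega(x,T^{-\delta})+\phi(T^{1-\delta}),\qquad 0<\delta<1, \tag{1}$$
where $\phi$ measures the tails of the kernel. Mynbaev, Martins-Filho and Brown (2026) use the same bounds under measurement error. The form of (1) raises two questions. Can the second term be dropped? How far can the window $T^{-\delta}$ be narrowed towards $1/T$?

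Most earlier results measure the error globally. If two characteristic functions agree on $[-T,T]$, the $L_1$ distance between the distribution functions is $O(1/T)$ (Esseen, 1945) and their Lévy distance is $O((\log T)/T)$ (Zolotarev, 1971). Zaitsev (1987) showed that the logarithm is needed in such smoothing inequalities. Bobkov (2024) gives uniform bounds for the remainder in Lévy's formula. Pointwise bounds for Fourier sums of functions of bounded variation, which involve windows of all widths, go back to Bojanic (1979). The closest analytic result is due to Eremenko and Yuditskii (2007): the error of best uniform approximation of $\operatorname{sgn}x$ on $|x|\ge\ell$ by entire functions of type one is asymptotic to $\sqrt{2/\pi}\,e^{-\ell}/\sqrt\ell$. This concerns a single step at a single scale. To our knowledge, the optimal window at typical points of a fixed, unrestricted $F$ has not been determined.

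We determine it by an integral test. At $F$-almost every $x$, a suitable rule has error at most $\omega(x,L(T)/T)$ for large $T$, with no second term, when
$$L(T)=\log_2T+\tfrac12\log_3T+c\log_5T \tag{2}$$
and $c>1$. Here $\log_k$ is the $k$-fold iterated logarithm. For $c=1$ every rule fails at $F$-almost every point of some continuous $F$, even if an arbitrary constant factor is allowed. The same test governs quantiles, for which the rate does not involve $F$ at all. Lévy's formula needs a much wider window: $L(T)=(\log T)^{1+\varepsilon}$ suffices for every $\varepsilon>0$, and $L(T)=\log T$ does not.

The upper bound uses a kernel adapted to the unknown distribution, together with the Hardy–Littlewood maximal theorem. The lower bound uses infinite convolutions whose factors cannot be identified from low frequencies.

Section 2 gives the upper bound and Section 3 the lower bound. Section 4 treats linear formulas, and Section 5 concludes. The proofs are collected in the appendix. We write $\mu_F$ for the measure associated with $F$, and "$F$-a.e." refers to $\mu_F$. For levels $u\in(0,1)$, "a.e." refers to Lebesgue measure. We put $Q_F(u)=\inf\{x:F(x)\ge u\}$ and $(\mathcal Ff)(t)=\int e^{ity}f(y)\,dy$, and $\chi_S$ is the indicator of $S$. In estimates, $c$ and $C$ are positive constants that may change from line to line and are absolute unless stated otherwise.

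## 2 Inversion with an optimal window

Let $\mathcal I_T(F)$ be the set of distribution functions $G$ with $\psi_G=\psi_F$ on $[-T,T]$. An *inversion rule* assigns to each $F$ and $T\ge1$ two real Borel functions, $\hat F_T$ on $\mathbb R$ and $\hat Q_T$ on $(0,1)$, which depend on $F$ only through the restriction of $\psi_F$ to $[-T,T]$. The dependence need not be linear or continuous.

**Assumption 1.** *The function $L:[1,\infty)\to[2,\infty)$ is nondecreasing, and $r_T=L(T)/T\to0$ as $T\to\infty$.*

Define
$$\gamma(\ell)=\frac{e^{-\ell}}{\sqrt\ell},\qquad I(L)=\int_1^\infty\frac{\gamma(L(T))}{\log L(T)}\,\frac{dT}{T}.$$

The density $\kappa(y)=2(y-\sin y)/(\pi y^3)$ is comparable to $(1+y^2)^{-1}$, and $(\mathcal F\kappa)(t)=(1-|t|)_+^2$. For $s>0$ let
$$f_s(y)=\int_{\mathbb R}\frac1s\,\kappa\Big(\frac{y-z}{s}\Big)dF(z),\qquad f_s^*=\big(M(f_s^{3/4})\big)^{4/3},$$
where $M$ is the uncentered Hardy–Littlewood maximal operator. Since $M$ is bounded on $L_{4/3}$,
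$$\int_{\mathbb R}f_s^*(z)\,dz\le C\int_{\mathbb R}f_s(z)\,dz=C. \tag{3}$$
Our basic tool is a local smoothing inequality.

**Lemma 1.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $T>0$, $r=\ell/T$ and $1/T\le s\le r$. Then for every $F$, every $G\in\mathcal I_T(F)$ and every $x$,*
$$G(x-r)\le\frac{F(x_-)+F(x+r)}2+C\gamma(\ell)\int_x^{x+r}f_s^*(z)\,dz .$$

One value of $s$ serves for all $T\in[1/s,\ell/s]$. The whole range therefore has a single exceptional set of size $O(\gamma(\ell))$, which explains the factor $\log L$ in $I(L)$.

**Lemma 2.** *Let $\ell\ge\ell_0$ and $S>0$. For every $F$ there are Borel sets $A\subset\mathbb R$ and $B\subset(0,1)$, with $\mu_F(A)\le C\gamma(\ell)$ and $B$ of Lebesgue measure at most $C\gamma(\ell)$, such that for all $T\in[S,\ell S]$ and $G\in\mathcal I_T(F)$,*
$$G(x-\ell/T)\le F(x+\ell/T)\ \text{ if }x\notin A,\qquad Q_G(u)\ge Q_F(u)-2\ell/T\ \text{ if }u\notin B .$$

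As in the Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965), we take the envelope of all distributions compatible with the data. Shifting it by $r_T$ gives the rule
$$\hat F_T(x)=\sup_{G\in\mathcal I_T(F)}G(x-r_T),\qquad \hat Q_T(u)=r_T+\inf_{G\in\mathcal I_T(F)}Q_G(u). \tag{4}$$
Both functions are monotone. The infimum is finite because distributions that share a characteristic function near zero form a tight family.

**Theorem 1.** *Suppose that $L$ satisfies Assumption 1 and $I(L)<\infty$. For every distribution function $F$, rule (4) has the following properties.*

*(i) For $F$-a.e. $x$ and all large $T$, $F(x-r_T)\le\hat F_T(x)\le F(x+r_T)$, and hence $|\hat F_T(x)-F(x)|\le\omega(x,r_T)$.*

*(ii) For a.e. $u\in(0,1)$ and all large $T$, $|\hat Q_T(u)-Q_F(u)|\le r_T$.*

**Remark 1.** How large $T$ must be depends on $F$ and on $x$ or $u$. The distribution may have jumps and a singular part, and it need not have any moments.

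## 3 A lower bound for all inversion rules

We first need two lattice distributions that agree at low frequencies, nearly avoid a long interval, and put different masses to the left of it. The size $\gamma(\ell)$ of the difference is what the Eremenko–Yuditskii theorem suggests by duality. We give a direct construction because the lattice structure and the moment bound are also needed.

**Lemma 3.** *For every sufficiently large integer $\ell$, let $h_\ell$ be the power of two in $(\ell^{-2}/2,\ell^{-2}]$. There are probability measures $\mu_\ell^+$ and $\mu_\ell^-$ on $h_\ell\mathbb Z$ such that*

*(i) their characteristic functions agree on $[-1,1]$;*

*(ii) $\int|y|^\ell\,d\mu_\ell^\pm(y)\le(4\ell^2)^\ell$;*

*(iii) $\mu_\ell^\pm([-\ell-3,\ell+3])\le\ell^{-\ell}$;*

*(iv) $\mu_\ell^-((-\infty,0))-\mu_\ell^+((-\infty,0))\ge c\gamma(\ell)$.*

Convolving rescaled copies of these measures leads to our main result.

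**Theorem 2.** *Suppose that $L$ satisfies Assumption 1 and $I(L)=\infty$. For every inversion rule there is a continuous distribution function $F$ such that*

*(i) $\displaystyle\limsup_{T\to\infty}\frac{|\hat F_T(x)-F(x)|}{\omega(x,r_T)}=\infty$ for $F$-a.e. $x$, and*

*(ii) for a.e. $u\in(0,1)$ there are arbitrarily large $T$ with $|\hat Q_T(u)-Q_F(u)|>r_T$.*

**Corollary 1.** *Let $L$ satisfy Assumption 1 and be given by (2) for large $T$, with $c\ge0$. Then Theorem 1 applies if $c>1$ and Theorem 2 applies if $c\le1$. In particular, there is a rule such that, for every $F$,*
$$\limsup_{T\to\infty}\frac{T\,|\hat Q_T(u)-Q_F(u)|}{\log\log T}\le1\quad\text{for a.e. }u .$$
*For every rule there is a continuous $F$ for which this upper limit is at least one for a.e. $u$.*

**Remark 2.** The distribution in Theorem 2 depends on the rule and on $L$, but not on $T$. Unbounded supports must be allowed: if $F$ has bounded support, then $\psi_F$ is analytic and $\mathcal I_T(F)=\{F\}$.

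## 4 Linear inversion formulas

Rule (4) is nonlinear. We now consider the linear expressions
$$F_T(x)=\int_{\mathbb R}U_T(T(y-x))\,dF(y). \tag{5}$$
If $U_T=U$ and $T=1/h$, then $F_T(x)$ is the expectation of the estimator $n^{-1}\sum_iU((X_i-x)/h)$. If $H$ is an even integrable cutoff and $U_T(t)=\frac12-\frac1{2\pi}\int_0^t(\mathcal FH)(v)\,dv$, then Fubini's theorem gives
$$F_T(y)-F_T(x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-ixt}-e^{-iyt}}{it}\,H(t/T)\,\psi_F(t)\,dt .$$
This is the inversion formula in Theorem 7 of Mynbaev, Martins-Filho and Henderson (2022), where the link with estimation is pointed out.

**Assumption 2.** *The functions $U_T$ are Borel and uniformly bounded. There is a nonincreasing $\theta:[1,\infty)\to[0,\infty)$ with $\int_1^\infty\theta(T)\,dT/T<\infty$ such that*
$$|U_T(t)-\chi_{(-\infty,0]}(t)|\le\theta(T)L(T)/|t|\quad\text{for }|t|\ge L(T).$$

**Theorem 3.** *Under Assumptions 1 and 2, every distribution function $F$ satisfies*
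$$|F_T(x)-F(x)|=O(\omega(x,r_T))\ \text{ as }T\to\infty,\quad\text{for $F$-a.e. }x. \tag{6}$$

**Corollary 2.** *Under Assumption 1, (6) holds for every $F$ in each of the following cases.*

*(i) $H=\chi_{[-1,1]}$ (Lévy's formula) and $\int_1^\infty dT/(TL(T))<\infty$.*

*(ii) $H(t)=e^{-t^2}$ (Borovkov's formula) and, for large $T$, $L(T)=a\sqrt{\log\log T}$ with $a>2$.*

*(iii) $H(t)=\chi_{[-1,1]}(t)\,I_0(L(T)\sqrt{1-t^2})/I_0(L(T))$, where $I_0$ is the modified Bessel function (Kaiser's window), and $\int_1^\infty\gamma(L(T))\,dT/T<\infty$.*

**Remark 3.** Case (iii) is an explicit formula that uses only $[-T,T]$ and allows $L(T)=(1+\varepsilon)\log\log T$. By Theorem 2 its window is optimal to first order. Case (ii) does not conflict with Theorem 2, because the Gaussian cutoff uses all frequencies.

The condition in case (i) cannot be weakened, even for bounded supports.

**Theorem 4.** *Let $F_T$ be given by Lévy's formula. If $L$ satisfies Assumption 1 and $\int_1^\infty dT/(TL(T))=\infty$, then there is a continuous $F$ with bounded support such that*
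$$\limsup_{T\to\infty}\frac{|F_T(x)-F(x)|}{\omega(x,r_T)}=\infty\quad\text{for $F$-a.e. }x .$$

## 5 Conclusion

For a suitable rule, at $F$-almost every point of an unrestricted distribution, the tail term in (1) can be removed and the window reduced to $(1+o(1))(\log\log T)/T$. The integral $I(L)$ marks the exact limit of this improvement for rules based on $[-T,T]$. We have not determined whether a linear formula can close the gap between $I(L)$ and the integral in Corollary 2 (iii), whose integrands differ by the factor $\log L$.

## Appendix

**Lemma 1.** *Proof.* After an affine change of variable we may take $x=0$, $T=1$, $r=\ell$ and $1\le s\le\ell$. The function $f=f_s$ is the same for $F$ and $G$, since $\mathcal F\kappa$ vanishes outside $[-1,1]$. Let $g(y)=f(y)+f(-y)$. Because $\kappa$ is comparable to $(1+y^2)^{-1}$,
$$g(y')\le C(1+|y-y'|/s)^2g(y). \tag{7}$$

*Step 1: a weight and its factorization.* For real $w$ put
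$$y(w)=\sqrt{w^2+\ell^2},\qquad\rho(w)=\frac1{y(w)^4\,g(y(w))}.$$
The function $\rho$ is even and positive. By (7) it is $O(w^{-2})$ at infinity, with a constant depending on $F$ and $s$. Since $y(\cdot)$ is 1-Lipschitz and at least one,
$$\rho(w')\le C(1+|w-w'|)^6\rho(w). \tag{8}$$
Fix an even Schwartz probability density $\beta$ with $\mathcal F\beta$ supported in $[-\frac12,\frac12]$, and let $P=\rho^2*\beta$. By (8), $c\rho^2\le P\le C\rho^2$.

We factor $P$ in the manner of Fejér, Riesz and Akhiezer, using standard facts on Hardy spaces (Garnett, 2007, Chapter II). Let $D$ be the outer function in $H^2$ of the upper half-plane with $|D|^2=P$ on $\mathbb R$ and $D(i)>0$. As $P$ is even, $D(-\bar z)=\overline{D(z)}$. Hence $D(iv)>0$ for $v>0$, and
$$D(iv)\ge c\exp\int\log\rho\,d\pi_v,\qquad d\pi_v(w)=\frac{v\,dw}{\pi(v^2+w^2)}. \tag{9}$$
The function $e^{iz/2}P(z)$ is bounded and analytic in the upper half-plane. Thus $D_1(z)=e^{iz/2}P(z)/D(z)$ belongs to the Smirnov class. Its boundary values $e^{iw/2}D(-w)$ are square integrable, so $D_1\in H^2$. It follows that $D(z)=\int_0^{1/2}e^{itz}d(t)\,dt$ for some $d\in L_2$. In particular $D$ is entire and $D_1(z)=e^{iz/2}D(-z)$. Since $D$ is outer and $|D_1|=|D|$ on $\mathbb R$, we have $|D_1|\le|D|$ in the upper half-plane. Therefore
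$$|D(-iv)|\le e^{v/2}D(iv),\qquad v>0. \tag{10}$$

*Step 2: the kernel.* Define
$$A_0(w)=e^{-iw}D(w),\qquad k(w)=i\,\frac{A_0(w)-A_0(-w)}w,\qquad K(y)=k\big(\sqrt{y^2-\ell^2}\big).$$
A constant $D$ would give Kaiser's kernel. Since $k$ is even and entire, $K$ is an even entire function, and its exponential type is at most one. For real $w$, $k(w)=-2\operatorname{Im}A_0(w)/w$. For $|y|<\ell$ and $v=\sqrt{\ell^2-y^2}$, (10) gives
$$K(y)=\frac{e^vD(iv)-e^{-v}D(-iv)}v\ge\frac{e^v-1}v\,D(iv)>0. \tag{11}$$
So $K$ is real, bounded and integrable on $\mathbb R$. By the Paley–Wiener theorem, $\mathcal FK$ vanishes outside $[-1,1]$.

Let $V(y)=\int_y^\infty K$ and $m=\int K$. Then $V(-y)=m-V(y)$. The function $x\mapsto\int V(y-x)\,d(F-G)(y)$ tends to zero at $-\infty$, and its derivative has zero Fourier transform. Hence
$$\int V\,dF=\int V\,dG. \tag{12}$$

*Step 3: the tails of $V$.* For $w\ge0$,
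$$V(y(w))=-2\operatorname{Im}\int_w^\infty\frac{A_0(w')}{y(w')}\,dw'.$$
The frequencies of $A_0$ lie in $[-1,-\frac12]$. So $A_0$ has successive primitives $A_1,\dots,A_7$, each the convolution of $A_0$ with a fixed Schwartz function. By (8), $|A_j|\le C\rho$. Also $|(1/y)^{(j)}|\le Cy^{-j-1}$ for $j\le7$, and $1+w'-w\le2y(w')$ for $w'\ge w$. Seven integrations by parts give
$$|V(y(w))|\le C\frac{\rho(w)}{y(w)}+C\rho(w)\int_w^\infty\frac{(1+w'-w)^6}{y(w')^8}\,dw'\le C\frac{\rho(w)}{y(w)}. \tag{13}$$

By (8) and (9), $D(iv)\ge c\rho(0)\ell^{-6}$ for $0<v\le\ell$. If $y\in[\ell-1,\ell-\frac12]$, then $v\ge\sqrt\ell/2$ in (11), so $K(y)\ge c\rho(0)\ell^{-7}e^{\sqrt\ell/2}$. On the other hand $|V(\ell)|\le C\rho(0)/\ell$. Thus $V(\ell-1)\ge0$ once $\ell\ge\ell_0$.

Put
$$R(y)=C_1\frac{\chi_{\{|y|\ge\ell-1\}}}{|y|^5g(y)},$$
with $C_1$ a large absolute constant. By (13), $|V|\le R$ on $[\ell,\infty)$. On $[0,\ell]$ the function $V$ decreases from $m/2>0$. It is nonnegative on $[0,\ell-1]$, and on $[\ell-1,\ell]$ we have $V\ge V(\ell)\ge-R$ by (7). Using $V(-y)=m-V(y)$, we obtain on the whole line
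$$m\chi_{(-\infty,-\ell]}-R\le V\le\frac m2\big(\chi_{(-\infty,0)}+\chi_{(-\infty,\ell]}\big)+R. \tag{14}$$

If $y\ge\ell-1$ and $z\in[y,y+s]$, then $R(y)\le CR(z)$ by (7). With the symmetric statement for negative $y$, this shows that $R(y)\le C\int R(z)s^{-1}\kappa((z-y)/s)\,dz$ for all $y$. Hence
$$\int R\,dF+\int R\,dG\le C\int R(z)f(z)\,dz\le C\ell^{-4}.$$
Together with (12) and (14), this yields
$$G(-\ell)\le\frac{F(0_-)+F(\ell)}2+\frac C{\ell^4m}. \tag{15}$$

*Step 4: a lower bound for $m$.* Let $v\in[\ell-1,\ell]$ and $z\in[0,\ell]$. Apply Hölder's inequality with exponents $3$ and $3/2$ to the probability measure $\ell y^{-2}dy$ on $[\ell,\infty)$:
$$\int g(y(w))^{1/4}d\pi_v(w)\le C\int_\ell^\infty g(y)^{1/4}\frac y{\sqrt{y^2-\ell^2}}\,\frac{\ell\,dy}{y^2}\le C\Big(\int_\ell^\infty g(y)^{3/4}\,\frac{\ell\,dy}{y^2}\Big)^{1/3}.$$
Splitting the last integral into dyadic pieces bounds it by $CM(f^{3/4})(z)$. By Jensen's inequality,
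$$\exp\int\log g(y(w))\,d\pi_v(w)\le Cf_s^*(z).$$
Since $\int\log y(w)\,d\pi_v(w)\le\log\ell+C$, (9) gives $D(iv)\ge c\ell^{-4}/f_s^*(z)$.

For $0\le y\le\sqrt\ell$, the number $v$ in (11) lies in $[\ell-1,\ell]$. As $V(\sqrt\ell)\ge0$,
$$m\ge2\int_0^{\sqrt\ell}K(y)\,dy\ge\frac c{\gamma(\ell)\,\ell^5f_s^*(z)}.$$
So the last term in (15) is at most $C\gamma(\ell)\,\ell f_s^*(z)$. Averaging over $z\in[0,\ell]$ proves the lemma. □

**Lemma 2.** *Proof.* Take $s=1/S$ and $d\nu=C\gamma(\ell)f_s^*(z)\,dz$, with $C$ from Lemma 1. By (3), $\nu(\mathbb R)\le C\gamma(\ell)$. Let $A$ be the union of all bounded open intervals $I$ with $\mu_F(I)<2\nu(I)$.

Let $J$ be a component of $A$. Any compact subset of $J$ is covered by finitely many of these intervals, all inside $J$, and a minimal subcover covers no point more than twice. Hence $\mu_F(J)\le4\nu(J)$, and $\mu_F(A)\le4\nu(\mathbb R)$. Let $B$ be the part of $(0,1)$ covered by the intervals $[F(a),F(a)+5\nu(J)]$, where $J=(a,b)$ runs over the components and $F(-\infty)=0$. Its measure is at most $5\nu(\mathbb R)$.

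Let $T\in[S,\ell S]$ and $r=\ell/T$, so that $1/T\le s\le r$. With $I=[x,x+r]$, Lemma 1 reads
$$G(x-r)\le F(x+r)-\tfrac12\mu_F(I)+\nu(I).$$
Suppose that $G(x-r)>F(x+r)$. Then $\mu_F(I)<2\nu(I)$, and the same holds for a slightly larger open interval. So $I$ lies in a component $J=(a,b)$. In particular $x\in A$, which proves the first claim. Moreover,
$$F(a)\le F(x+r)<G(x-r)\le F(a)+\mu_F(J)+\nu(J)\le F(a)+5\nu(J). \tag{16}$$

If $Q_G(u)<Q_F(u)-2r$, then $x=Q_G(u)+r$ satisfies $F(x+r)<u\le G(x-r)$. By (16), $u\in B$. □

**Theorem 1.** *Proof.* For integers $\ell\ge2$, let $\mathcal T_\ell$ be the interval $\{T:\ell\le L(T)<\ell+1\}$ and let $\lambda_\ell=\int_{\mathcal T_\ell}dT/T$. Then
$$I(L)<\infty\iff\sum_\ell\frac{\lambda_\ell\,\gamma(\ell)}{\log\ell}<\infty. \tag{17}$$
In particular, under the hypothesis, each $\mathcal T_\ell$ is bounded. For $\ell\ge\ell_0$, cover $\mathcal T_\ell$ by at most $1+\lambda_\ell/\log\ell$ intervals $[S,\ell S]$ and apply Lemma 2 to each. By (17) and the Borel–Cantelli lemma, $F$-a.e. $x$ lies in finitely many of the sets $A$, and a.e. $u$ lies in finitely many of the sets $B$.

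Since $\ell/T\le r_T$ on $\mathcal T_\ell$, for such $x$ and $u$ and all large $T$ we get $\hat F_T(x)\le F(x+r_T)$ and $\hat Q_T(u)\ge Q_F(u)-r_T$. The other two inequalities always hold, because $F\in\mathcal I_T(F)$. □

**Lemma 3.** *Proof.* Let $a=\ell+4$ and $w(z)=\sqrt{z-a}\sqrt{z+a}$, with principal branches in the upper half-plane, extended continuously to $\mathbb R$. Then $\operatorname{Im}w\ge0$ and $w(z)-z$ is bounded. On the real line, $w$ is purely imaginary on $[-a,a]$ and equals $\operatorname{sgn}(y)\sqrt{y^2-a^2}$ elsewhere. Define
$$\Phi(z)=e^{iw}\Big(1-\frac{iw}\ell\Big)^{-2}\Big(1-\frac{iw}{\ell^2}\Big)^{-\ell},\qquad\varphi(y)=\operatorname{Im}\Phi(y).$$
Functions of this kind are familiar in the theory of signals with a spectral gap (Logan, 1965).

The function $\varphi$ is odd and vanishes on $[-a,a]$. In the closed upper half-plane $e^{-iz}\Phi(z)=O(|z|^{-2})$, so Cauchy's theorem gives $(\mathcal F\Phi)(t)=0$ for $t\ge-1$. Hence $\mathcal F\varphi=0$ on $[-1,1]$. For $|y|\ge a$ we have $|dy/dw|\le1$ and $|y|\le a+|w|\le2\ell^2|1-iw/\ell^2|$. Therefore
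$$\int|\varphi|\le\pi\ell,\qquad\int|y|^\ell|\varphi(y)|\,dy\le\pi\ell\,(2\ell^2)^\ell .$$
Next, $w(iv)=i\sqrt{a^2+v^2}$. So $\Phi(iv)>0$ for $v\ge0$, and $\Phi(iv)\ge ce^{-\ell}$ for $v\le\sqrt\ell$. Rotating the contour gives
$$\int_0^\infty\varphi(y)\,dy=\int_0^\infty\Phi(iv)\,dv\ge c\sqrt\ell\,e^{-\ell}.$$

Let $\varphi_\pm$ be the positive and negative parts of $\varphi$. The measures $\varphi_\pm(y)\,dy/(2\ell)$ have equal mass, at most $\pi/4$. Complete them to probability measures $\nu^\pm$ by an atom at $a$. These satisfy (i) and (iv), give no mass to $(-a,a)$, and have $\ell$th absolute moments at most $(3\ell^2)^\ell$.

It remains to move them to the lattice. Let $b(y)=b_0(\sin(\ell y)/(\ell y))^{2\ell}$ be normalized to be a density, so that $b_0\le C\ell^{3/2}$ and $\mathcal Fb$ is supported in $[-2\ell^2,2\ell^2]$. With $h=h_\ell$ we have $2\pi/h>2\ell^2+1$. Poisson summation gives
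$$h\sum_{k\in\mathbb Z}b(kh-y)e^{itkh}=e^{ity}(\mathcal Fb)(t),\qquad|t|\le1 .$$
By the case $t=0$, we may send each $y$ to $kh$ with probability $hb(kh-y)$. Let $\mu_\ell^\pm$ be the images of $\nu^\pm$. On $[-1,1]$ both characteristic functions are multiplied by $\mathcal Fb$, so (i) holds. For every $y$, the displacement $W$ satisfies
$$E\big(|W|^\ell\chi_{\{|W|\ge1\}}\big)\le b_0\ell^{-2\ell}\,h\sum_{|kh-y|\ge1}|kh-y|^{-\ell}\le\ell^{-\ell}.$$
This gives (iii). It also gives (iv), since $\ell^{-\ell}=o(\gamma(\ell))$, and (ii), by Minkowski's inequality. □

**Theorem 2.** *Proof.* We choose $F$ at random, with one sign for each scale. This device is standard in lower bounds for a fixed distribution; see, for example, Devroye (1983). Increasing $L$ strengthens the conclusions. So if $L$ is bounded we replace it, for large $T$, by $\max\{L,\log\log T\}$, which keeps $I(L)=\infty$. All the numbers $\lambda_\ell$ in (17) are then finite.

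*Step 1: the scales.* Consider integers $\ell\ge32$ large enough for Lemma 3, and let
$$n_\ell=\min\Big\{\lceil1/\gamma(\ell)\rceil,\ \big(\lceil\lambda_\ell/(7\log\ell)\rceil-1\big)_+\Big\}.$$
By (17), $\sum n_\ell\gamma(\ell)=\infty$. Starting from $\inf\mathcal T_\ell$ and multiplying each time by a factor in $[\ell^6,\ell^7]$, choose $n_\ell$ powers of two in $\mathcal T_\ell$. List all chosen points as $T_1<T_2<\cdots$, with levels $\ell_1\le\ell_2\le\cdots$. Then
$$T_j\ge\ell_j^6\,T_{j-1},\qquad r_{T_j}<(\ell_j+1)/T_j .$$
Put $\gamma_j=\gamma(\ell_j)$ and $q_j=\gamma_j/(1+\gamma_1+\dots+\gamma_j)$. Since $n_\ell\gamma(\ell)\le2$, we have $q_j\ge\gamma_j/(2\ell_j)\ge\ell_j^{-\ell_j}$. Moreover,
$$\sum_jq_j=\infty,\qquad\frac{q_j}{\gamma_j}\to0,\qquad\sum_j\frac{\ell_j^{-\ell_j}}{q_j}\le\sum_\ell\frac{4\ell^{1-\ell}}{\gamma(\ell)^2}<\infty, \tag{18}$$
where the first statement is the Abel–Dini theorem.

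*Step 2: the distributions.* Let $(\sigma_j,\zeta_j,\xi_j)$ be independent triples. Here $\sigma_j$ is a fair sign, and $\zeta_j$ is an independent Bernoulli variable with mean $q_j$. If $\zeta_j=1$, then $\xi_j=0$. Otherwise $\xi_j$ has law $\mu_{\ell_j}^{\sigma_j}$. Write $P_\sigma$ for probability given $\sigma=(\sigma_j)$, and set
$$Y_j=\sum_{i<j}\xi_i/T_i,\qquad Z_j=\sum_{i\ge j}\xi_i/T_i,\qquad X=Y_j+Z_j .$$
For $j\ge2$, $Y_j$ takes values in $d_j\mathbb Z$, where $d_j=h_{\ell_{j-1}}/T_{j-1}$ satisfies $\ell_j^4/(2T_j)\le d_j\le1/T_{j-1}$. By Lemma 3 (ii), the series converge almost surely, and the $L_{\ell_j}(P_\sigma)$ norm of $Z_j$ is at most
$$\sum_{i\ge j}4\ell_i^2/T_i\le8\ell_j^2/T_j\le d_j/(2\ell_j).$$
Hence
$$P_\sigma(|Z_j|\ge kd_j/2)\le(k\ell_j)^{-\ell_j},\qquad k\ge1. \tag{19}$$

Let $F_\sigma$ be the distribution function of $X$ under $P_\sigma$. We use a theorem of Lévy (1931): a convergent series of independent discrete variables has a continuous distribution if the product of their largest atoms is zero. Since $q_j\le P_\sigma(\xi_j=0)\le2q_j$, no atom of $\xi_j$ exceeds $1-q_j$. So every $F_\sigma$ is continuous.

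By Lemma 3 (i), the characteristic function of $F_\sigma$ on $[-T_j,T_j]$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. The same is therefore true of $\hat F_{T_j}$ and $\hat Q_{T_j}$.

*Step 3: the effect of one sign.* Let $p_j(y)=P_\sigma(Y_j=y)$. Call $y\in d_j\mathbb Z$ *regular* if $p_j(y)>0$ and
$$\sum_{k\ne0}p_j(y+kd_j)(|k|\ell_j)^{-\ell_j}\le q_j\,p_j(y).$$
Summing the left side over $y$ shows that $P_\sigma(Y_j\text{ is not regular})\le4\ell_j^{-\ell_j}/q_j$. Define
$$v_j^\pm(y)=P_\sigma(Y_j<y)+p_j(y)(1-q_j)\,\mu_{\ell_j}^\pm((-\infty,0)),\qquad\Delta_j(y)=v_j^-(y)-v_j^+(y).$$
These functions, and the set of regular points, depend only on $\sigma_1,\dots,\sigma_{j-1}$. By Lemma 3 (iv), $c\gamma_jp_j\le\Delta_j\le p_j$.

Let $y$ be regular and $|t|\le(\ell_j+2)/T_j$, so that $|t|\le d_j/2$. Conditioning on $Y_j$ and using (19),
$$|F_\sigma(y+t)-P_\sigma(Y_j<y)-p_j(y)P_\sigma(Z_j\le t)|\le q_jp_j(y).$$
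The events $\{Z_j\le t\}$ and $\{\xi_j<0\}$ coincide unless $|\xi_j|\le\ell_j+3$ or $|Z_{j+1}|>1/T_j$. By Lemma 3 (iii) and (19), this has probability at most $q_j+2\ell_j^{-\ell_j}\le3q_j$. Therefore
$$|F_\sigma(y+t)-v_j^{\sigma_j}(y)|\le4q_jp_j(y)\le\eta_j\Delta_j(y),\qquad\eta_j=Cq_j/\gamma_j\to0. \tag{20}$$

By (18), (19) and the Borel–Cantelli lemmas, the following holds $P_\sigma$-almost surely for every $\sigma$. For all large $j$, $Y_j$ is regular and $|Z_{j+1}|\le1/T_j$; and $\zeta_j=1$ for infinitely many $j$. For large $j$ with $\zeta_j=1$ we have $|X-Y_j|\le1/T_j$. With $\omega$ computed for $F_\sigma$, (20) then gives
$$|F_\sigma(X)-v_j^{\sigma_j}(Y_j)|\le\eta_j\Delta_j(Y_j),\qquad\omega(X,r_{T_j})\le2\eta_j\Delta_j(Y_j). \tag{21}$$

*Step 4: part (i).* Condition on all $\zeta_i$, all $\xi_i$, and those $\sigma_i$ for which $\zeta_i=0$. This fixes $X$ and every $Y_j$. The remaining signs are still independent and fair, and we reveal them in order.

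Just before $\sigma_j$ is revealed, the numbers $\hat F_{T_j}(X)$ and $v_j^\pm(Y_j)$ are known. At least one of the two signs gives
$$|\hat F_{T_j}(X)-v_j^{\sigma_j}(Y_j)|\ge\Delta_j(Y_j)/2 .$$
Almost surely this happens for infinitely many $j$ with $\zeta_j=1$. For all large such $j$, (21) yields
$$\frac{|\hat F_{T_j}(X)-F_\sigma(X)|}{\omega(X,r_{T_j})}\ge\frac{1/2-\eta_j}{2\eta_j},$$
and the right side tends to infinity. The denominator is positive because $X$ lies in the support of $F_\sigma$ almost surely. By Fubini's theorem, (i) holds for $F_\sigma$ for almost every $\sigma$.

*Step 5: part (ii).* Let $B_j$ be the union, over regular $y$, of the open middle thirds of the intervals $[v_j^+(y),v_j^-(y)]$. We first show that, for each fixed $\sigma$, a.e. $u$ lies in infinitely many $B_j$. The density argument is that of Cassels (1950).

Under $P_\sigma$, the variable $F_\sigma(X)$ is uniform. By (21), almost surely there are infinitely many $j$ for which $B_j$ fills at least $1/12$ of the interval with center $F_\sigma(X)$ and radius $2\Delta_j(Y_j)$. These radii tend to zero, since (19) gives $\Delta_j(y)\le p_j(y)\le2\omega(y,d_j)$ and $F_\sigma$ is uniformly continuous. So for each $n$, almost no point is a density point of $(0,1)\setminus\bigcup_{j\ge n}B_j$. By Lebesgue's density theorem this set is null, as claimed.

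By Fubini's theorem, for a.e. fixed $u$ we have $u\in B_j$ infinitely often, for almost every $\sigma$. Both the event $\{u\in B_j\}$ and the number $\hat Q_{T_j}(u)$ are determined by $\sigma_1,\dots,\sigma_{j-1}$. Suppose that $\eta_j<1/3$ and that $u$ lies in the middle third belonging to a regular $y$. Whatever the later signs are, (20) implies
$$Q_{F_\sigma}(u)>y+\frac{\ell_j+2}{T_j}\ \text{ if }\sigma_j=+,\qquad Q_{F_\sigma}(u)\le y-\frac{\ell_j+2}{T_j}\ \text{ if }\sigma_j=- .$$
So at least one value of $\sigma_j$ forces $|\hat Q_{T_j}(u)-Q_{F_\sigma}(u)|>r_{T_j}$. By the conditional Borel–Cantelli lemma, such a value almost surely occurs infinitely often. Another application of Fubini's theorem gives (ii) for almost every $\sigma$. Take $F=F_\sigma$ for any $\sigma$ satisfying both (i) and (ii). □

**Corollary 1.** *Proof.* For (2), the integrand of $I(L)$ is asymptotic to
$$\frac1{T\,\log T\,\log_2T\,\log_3T\,(\log_4T)^c},$$
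which is integrable at infinity exactly when $c>1$. The last two statements follow by taking $c=2$ and $c=0$. □

**Theorem 3.** *Proof.* Write $r=r_T$. By Assumption 2, with $C$ depending on the bound for $U_T$,
$$|F_T(x)-F(x)|\le C\omega(x,r)+r\int_{|y-x|\ge r}\frac{\theta(T)}{|y-x|}\,dF(y). \tag{22}$$
Let $k(t)=\theta(1/(2t))/t$ for $0<t\le\frac12$ and $k(t)=2\theta(1)$ for $t>\frac12$. Since $\int_0^{1/2}k=\int_1^\infty\theta(T)\,dT/T<\infty$, the measure $\nu$ with density $z\mapsto\int k(|y-z|)\,dF(y)$ is locally finite.

If $|y-x|\ge r$ and $|z-x|\le r/2$, then $1/T\le|y-z|\le2|y-x|$. Hence $\theta(T)/|y-x|\le2k(|y-z|)$. Integrating over $z$ and $y$, we see that the last term in (22) is at most $2\nu(I)$, where $I=[x-r/2,x+r/2]$.

By the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12), $\nu(I)/\mu_F(I)$ has a finite limit as $r\to0$ for $F$-a.e. $x$. Since $\mu_F(I)\le\omega(x,r)$, (6) follows. □

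**Corollary 2.** *Proof.* In all three cases $U_T(-t)=1-U_T(t)$ and $U_T(t)=\frac1{2\pi}\int_t^\infty(\mathcal FH)(v)\,dv$. We check Assumption 2, writing $L=L(T)$.

(i) Here $U_T(t)=\frac1\pi\int_t^\infty v^{-1}\sin v\,dv$, so $|U_T(t)|\le\min\{1,1/t\}$ for $t>0$. Take $\theta=1/L$.

(ii) Here $U_T$ is the upper tail of $N(0,2)$, so $0\le U_T(t)\le e^{-t^2/4}$ for $t\ge0$. As $te^{-t^2/4}$ decreases for $t\ge2$, we can take $\theta=e^{-L^2/4}$. For large $T$ this equals $(\log T)^{-a^2/4}$.

(iii) Here $(\mathcal FH)(t)=2\sin w/(wI_0(L))$ with $w=\sqrt{t^2-L^2}$ (Kaiser and Schafer, 1980). For $t\ge L$,
$$|U_T(t)|=\frac1{\pi I_0(L)}\Big|\int_w^\infty\frac{\sin v\,dv}{\sqrt{v^2+L^2}}\Big|\le\frac2{\pi I_0(L)\,t}\le C\gamma(L)\frac Lt,$$
because $I_0(L)\ge ce^L/\sqrt L$. On $[-L,L]$ the function $U_T$ is monotone, so the family is uniformly bounded. Take $\theta=C\gamma(L)$. □

**Theorem 4.** *Proof.* Let $U(t)=\frac1\pi\int_t^\infty v^{-1}\sin v\,dv$. Integration by parts gives $|\pi U(t)-t^{-1}\cos t|\le2t^{-2}$ for $t>0$. Hence there is $c_0\in(0,1)$ such that
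$$U(t)\ge c_0/m\quad\text{if }|t-2\pi m|\le1,\quad m=1,2,\dots \tag{23}$$
Put $\alpha=c_0/16$.

Let $S_i=16^i$ and $m_i=\lceil L(S_i)\rceil$ for $i\ge0$. Then $\sum1/m_i=\infty$. Retain an index $i$ if $m_i4^{-i}<m_k4^{-k}$ for all $k<i$. A discarded $i$ has $m_i\ge4^{i-k}m_k$, where $k$ is the last retained index before it. So $\sum1/m_i$ also diverges over the retained indices. For these put $a_i=2\pi m_i/S_i$, and note that $a_i\le a_k/4$ when $k<i$.

We choose successive finite blocks $J_1,J_2,\dots$ of retained indices with $j\le\sum_{i\in J_j}1/m_i\le2j$. Let $\xi_j$ be independent variables with
$$P(\xi_j=a_i)=\frac\alpha{j\,m_i},\qquad i\in J_j,$$
and $\xi_j=0$ otherwise. Thus $\alpha\le P(\xi_j\ne0)\le2\alpha$. Let $p_j$ be the smallest atom of $Y_j=\sum_{n<j}\xi_n$, and let $d_j$ be the smallest distance between its values, with $d_1=1$. Since $a_i\to0$, each block can be started so late that
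$$a_i\le\alpha p_jd_j\quad\text{and}\quad a_i\le\frac1{2S_k}\qquad\text{for all }i\in J_j,\ k\in J_{j-1},$$
the second condition being void for $j=1$. It follows that
$$0\le\sum_{n\ge j}\xi_n\le d_j/2,\qquad0\le\sum_{n>j}\xi_n\le1/S_i\quad(i\in J_j).$$
Let $F$ be the distribution function of $X=\sum\xi_j$. It has bounded support, and it is continuous by the theorem of Lévy used above.

Fix an outcome with $\xi_j=a_i$. Write $x$ and $y$ for the values of $X$ and $Y_j$, and put $p=P(Y_j=y)$, $T=S_i$ and $m=m_i$. With primes denoting an independent copy,
$$F_T(x)-F(x)=E\big[(U-\chi_{(-\infty,0]})(T(X'-x))\big].$$
We split the expectation into four parts, using $|U(t)-\chi_{(-\infty,0]}(t)|\le\min\{1,1/|t|\}$.

(a) $Y_j'=y$ and $\xi_j'=0$. This has probability at least $p/2$, and $|T(x-X')-2\pi m|\le1$. By (23) the contribution is at most $-c_0p/(2m)=-8\alpha p/m$.

(b) $Y_j'=y$ and $\xi_j'=a_i$. This has probability $\alpha p/(jm)$, so it contributes at most $\alpha p/m$ in absolute value.

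(c) $Y_j'=y$ and $\xi_j'\notin\{0,a_i\}$. This has probability at most $2\alpha p$, and $T|X'-x|\ge3\pi m/2-1>m$. It contributes at most $2\alpha p/m$ in absolute value.

(d) $Y_j'\ne y$. Then $T|X'-x|\ge Td_j/2\ge\pi m/(\alpha p)$, so the contribution is at most $\alpha p/m$ in absolute value.

Hence $|F_T(x)-F(x)|\ge4\alpha p/m$. Since $r_T\le m/T$, only case (b) allows $|X'-x|\le r_T$, and so $\omega(x,r_T)\le\alpha p/(jm)$. The ratio in the theorem is therefore at least $4j$. Almost surely $\xi_j\ne0$ for infinitely many $j$, which proves the theorem. □
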